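# The Optimal Cost of a Large Domain for Rectangle Queries under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an $\varepsilon$-differentially private mechanism can count the items of a database in all axis-parallel rectangles of $[1,D]^c$. The mechanism of Dwork, Naor, Reingold and Rothblum pays an additive $O(c^2\log D/\varepsilon)$ for the size of the domain, whereas the standard lower bound is $\Omega(c\log D/\varepsilon)$. We determine this cost, including its constant: in every dimension, the optimal error over large domains is $(1+o(1))\,c^2\ln D/\varepsilon$.

Our mechanism runs in expected near-linear time in fixed dimension, and its failure probability enters the error only additively. We show that the quadratic dependence on $c$ already appears for domains and databases of size polynomial in $c$. For intervals, we also replace the size of the database in the error bound by the true answer to the query.

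## 1 Introduction

Differential privacy [DMNS06] limits how much any one person's record can influence a published analysis (see [DR14] for background). This protection is paid for in accuracy, and a basic goal is to find the exact price for the statistics that analysts use most.

Under *pure* differential privacy, part of the price comes from the resolution of the data. Recording each attribute with more digits makes private release harder, even if the number of records stays the same. In this work we determine this part of the price for rectangle queries.

A database is a multiset of at most $n$ items. Two databases are *adjacent* if one results from the other by adding, deleting or replacing a single item.

**Definition 1.1 (Pure Differential Privacy [DMNS06]).** *A randomized algorithm $M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\Pr[M(x)\in S]\le e^{\varepsilon}\Pr[M(x')\in S]$ for all adjacent $x,x'$ and all events $S$.*

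Our lower bounds also hold under the usual narrower notions of adjacency (Remark 4.5). Throughout, $0<\varepsilon\le1$, $0<\beta\le 1/2$ and $D\ge2$. We write $[i,j]$ for an interval of integers and $\log$ for the binary logarithm. The letter $C$ denotes a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are also absolute, so they do not depend on the dimension. Running times assume exact real arithmetic and sampling.

### 1.1 Differentially Private Query Release: Rectangle and Interval Queries

*Rectangle Queries.* The universe is $[1,D]^c$. A query is a product $R$ of $c$ intervals, and its answer $x(R)$ is the number of items of $x$ in $R$. A mechanism publishes a synopsis $y$ that determines an estimate $y(R)$ for each $R$. The *error* of the synopsis is $\max_R|y(R)-x(R)|$. Let $\alpha^*$ be the infimum of all $\alpha$ such that some $\varepsilon$-DP mechanism has error at most $\alpha$, with probability at least $1-\beta$, on every database.

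Dwork, Naor, Reingold and Rothblum [DNRR15] proved that

$$\alpha^*=O\left(\frac{c^2\log D+(\log n)^{O(c)}\cdot\log(1/\beta)}{\varepsilon}\right).\tag{1}$$

They were motivated by domains as large as exponential in $n$, where the first term dominates. Our main theorem makes that term exact and separates $\log(1/\beta)$ from the second term.

**Theorem 1.2 (DP Rectangles).** *Let $\eta\in(0,1]$ and $N=2+\varepsilon n+c/\eta$.*

1. *There is an $\varepsilon$-DP mechanism that, for every database and every $\beta$, with probability at least $1-\beta$ has error at most*
$$(1+\eta)\frac{c^2\ln D}{\varepsilon}+\frac{(C\log N)^{2c+1}+C\log(1/\beta)}{\eta\varepsilon}.$$
*Its expected running time is $n\cdot\mathrm{poly}(\log^cN,\log D,\log n)$. With a further factor of $N^{O(c)}$ in time, the exponent $2c+1$ can be replaced by $(3c+1)/2$.*
2. *If $\ln D\ge C(c/\eta)^2\ln(2c/\eta)$ and $n\ge(Cc/\eta)^{3c}\ln D/\varepsilon$, then*
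$$\alpha^*\ge(1-\eta)\frac{c^2\ln D}{\varepsilon}.$$

Applying both parts with an arbitrarily small constant $\eta$ gives the following.

**Corollary 1.3.** *Fix any $c\ge1$. Let $D\to\infty$ with $\varepsilon n/\log D\to\infty$ and $(\log \varepsilon n)^{(3c+1)/2}+\log(1/\beta)=o(\log D)$. Then*
$$\alpha^*=(1+o(1))\,\frac{c^2\ln D}{\varepsilon}.$$

For example, the corollary applies when $\varepsilon,\beta$ are constant and $D\approx 2^{\sqrt n}$. If we give up the sharp constant, the lower bound needs almost no assumptions.

**Theorem 1.4.** *For all $c$, $n$ and $D\ge Cc^2$,*
$$\alpha^*=\Omega\left(\min\left\{\frac{n}{c^{o(1)}},\ \frac{c^2\log D}{\varepsilon}\right\}\right),$$
*where $c^{o(1)}$ is a function of $c$ alone.*

Error $n$ is trivially achievable, so the first entry of the minimum is optimal up to the factor $c^{o(1)}$.

*Related work.* Tracking constants in the proof of (1) gives a first term of $20c^2\ln D/\varepsilon$. The best previous lower bound proportional to $\log D$ that we know of is $\Omega(c\log D/\varepsilon)$. It follows by applying the packing method [HT10] to databases concentrated on one point. Linear growth in $c$ is the right answer for privately *learning* a rectangle [FX15], so our results show that release is harder than learning. Lower bounds of the form VC dimension times the logarithm of the universe size were known for a different query class [BNS13].

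Mechanisms that work directly on the full domain, from [CSS11] to the recent one of Pagh and Sejer [PS26] for concentrated privacy, have error $(\log D)^{\Theta(c)}$. Some term of the form $(\log n)^{c-O(1)}$ is unavoidable [MN12]. We do not claim that our exponent of $\log N$ is optimal for $c\ge2$. It comes from the standard tree mechanism, and any better mechanism for small domains can be substituted (Proposition 3.4).

*Interval Queries.* For $c=1$, the bound of [DNRR15] is $O((\log D+\log^2n\cdot\log(1/\beta))/\varepsilon)$. Theorem 1.2 gives $O((\log D+\log^2(2+\varepsilon n)+\log(1/\beta))/\varepsilon)$. The squared logarithm was recently shown to be necessary by Bairaktari, Dahl and Larsen [BDL26] and by Harrison and Leeman [HL26]. Specifically, for $D=n$ and large $\varepsilon n$, the expected error is $\Omega(\log^2(\varepsilon n)/\varepsilon)$ [HL26]. We show that only intervals containing many items have to pay this.

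**Theorem 1.5 (DP Intervals).** *For all $\varepsilon,\beta$ there is an $\varepsilon$-DP mechanism, with expected running time $\mathrm{poly}(n,\log(D/\beta))$, such that with probability at least $1-\beta$ every interval $I$ satisfies*
$$|y(I)-x(I)|=O\left(\frac{\log(D/\beta)+(\log k_I\cdot\log\log k_I)^2}{\varepsilon}\right),\qquad k_I=16+\varepsilon\, x(I).$$

The database size does not appear in this error bound.

### 1.2 Why the Dimension Appears Twice

A point of $[1,D]^c$ carries $c\ln D$ nats of information. A private mechanism therefore cannot reveal every coordinate of a random point that occurs substantially fewer than $c\ln D/\varepsilon$ times. This is the familiar factor of $c$.

The second factor arises because a rectangle has $2c$ faces. We arrange many clusters so that, whichever coordinates the mechanism reveals, the faces of some rectangle pass through unrevealed coordinates of different clusters. The uncertainties at these faces add up.

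For the sharp constant, we must also handle mechanisms that favor some axes over others, perhaps differently in different regions. We do so by placing, in every region, clusters tailored to every possible allocation of accuracy among the axes.

### 1.3 Private Partitions and Private Retries

Following [DNRR15], our mechanisms partition each axis privately and then work on the small grid that results. Our partition is a version of theirs, and hence of the sparse vector technique [DR14]. The use of exponential noise for monotone queries, and the separate accounting of the two directions of privacy loss, appear in work of Durfee [Dur23] (see also [LSL17]). Here they let us spend almost the whole privacy budget on locating the cuts.

We then test the finished synopsis and start over if it is inaccurate, in the manner of private selection [LT19]. General private selection doubles the privacy parameter, which would spoil the constant. We show that the overhead is negligible when rejection is rare.

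## 2 Differentially Private Partition with a Sharp Threshold

*The Mechanism.* The input is a database $x$ over $[1,D]$, and the output is a set of positions called *cuts*. A *gap* is a maximal interval containing no cut, and its *weight* is the number of items in it. The *cells* of the partition are the gaps and the individual cuts. Giving each cut its own cell takes care of values that occur many times.

> **Partition$(D,\lambda,\mu)$**
>
> Let $g(u)=\min\{1,\,e^{\lambda u}/(2eD)\}$ and $s\leftarrow0$. Run the following *round* repeatedly, until position $D$ has been scanned:
>
> 1. Draw a fresh $Z\ge0$ with density $\mu e^{-\mu z}$.
> 2. Scan $i=s+1,s+2,\dots,D$. At position $i$, with probability $g(x([s+1,i])-Z)$, declare $i$ a cut, set $s\leftarrow i$, and end the round.
>
> Output the set of cuts.

**Fig. 1.** The partition algorithm

**Theorem 2.1.** *Let $\lambda,\mu>0$, $\gamma\in(0,1)$ and $r=\lceil4\lambda n+8\ln(2/\gamma)\rceil$. The algorithm of Figure 1 is $(\lambda+\mu)$-DP. Each of the following holds with probability at least $1-\gamma$:*

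1. *There are fewer than $r$ cuts, and every gap has weight at most $\frac{\ln(2eD)}{\lambda}+\frac{\ln(2\min\{r,D\}/\gamma)}{\mu}$.*
2. *Every interval $I$ contains at most $1+4\lambda x(I)+8\ln(D^2/\gamma)$ cuts.*

*Remark 2.2 (Efficient Implementation).* Within a round, the probability of a cut is constant between consecutive data values. Such a stretch can be handled by one geometric sample. By Part 1, the expected number of rounds is $O(1+\lambda n)$. For $\lambda\le 1$, the expected running time is thus $n\cdot\mathrm{poly}(\log D,\log n)$.

*Proof (of Theorem 2.1).*

*Privacy.* Fix an output. It determines the range scanned in each round, and its probability is a product with one factor per round. For a round that scans $[s+1,s']$ and ends in a cut, put $k_i=x([s+1,i])$. Its factor is $\mathbb E[\phi_x(Z)]$, where
$$\phi_x(z)=g(k_{s'}-z)\prod_{s<i<s'}\bigl(1-g(k_i-z)\bigr).$$
For a final round with no cut, we have instead $\phi_x(z)=\prod_{s<i\le D}(1-g(k_i-z))$.

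Let $x'$ be $x$ with one item added. Only the factor of the round that scans this item changes. In that round each $k_i$ grows by $0$ or $1$, and the last one grows by $1$. Since $g$ is nondecreasing and $g(u+1)\le e^\lambda g(u)$,
$$\phi_{x'}(z)\le e^{\lambda}\phi_x(z)\qquad\text{and}\qquad\phi_{x'}(z+1)\ge\phi_x(z).$$
Integrating against the density of $Z$ gives
$$e^{-\mu}\,\mathbb E[\phi_x(Z)]\le\mathbb E[\phi_{x'}(Z)]\le e^{\lambda}\,\mathbb E[\phi_x(Z)].$$
A replacement is a deletion followed by an addition. It therefore changes the probability of the output by a factor between $e^{-\lambda-\mu}$ and $e^{\lambda+\mu}$.

*Accuracy.* Call a round *light* if it ends in a cut after scanning at most $1/\lambda$ items. Rounds that never take place are not light. Given the past, a round is light with probability at most $D\cdot g(1/\lambda)=1/2$.

Fix $t$ consecutive round numbers. If these rounds all end in cuts and together scan at most $t/(4\lambda)$ items, then at least $3t/4$ of them are light. By the Azuma–Hoeffding inequality, this has probability at most $e^{-t/8}$.

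Applied to the first $r$ rounds, this shows that there are $r$ or more cuts with probability at most $\gamma/2$. Also, except with probability $\gamma/2$, the first $\min\{r,D\}$ draws of $Z$ are all at most $\ln(2\min\{r,D\}/\gamma)/\mu$. Each gap is scanned in one round, and no cut occurs at its last position. There $g<1$, so the weight of the gap is less than $\ln(2eD)/\lambda+Z$. This proves Part 1.

If Part 2 fails, then some $t>8\ln(D^2/\gamma)$ consecutive rounds end in cuts and scan at most $t/(4\lambda)$ items. There are at most $D^2$ choices of these round numbers, and each has probability at most $\gamma/D^2$. ∎

## 3 From Partitions to Intervals and Rectangles

### 3.1 Trees and Retries

*Recap: The Tree Mechanism.* Let $m=2^h\ge2$ and $H=(2h)^c$. A *dyadic box* in $[1,m]^c$ is a product of dyadic intervals. There are fewer than $(2m)^c$ such boxes. Each item lies in $(h+1)^c\le H$ of them, and each rectangle is a disjoint union of at most $H$ of them.

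The tree mechanism [DNPR10, CSS11] adds independent Laplace noise of scale $b=2H/\kappa$ to the count of every dyadic box, and so is $\kappa$-DP. It answers a rectangle by summing at most $H$ noisy counts. Its *pruned* version (cf. [DNRR15]) first replaces by zero every noisy count that is at most $\tau=b\ln((2m)^c/\gamma)$. We include the standard analysis.

**Lemma 3.1.** *Let $(2m)^{-3c}\le\gamma\le1/2$. With probability at least $1-\gamma$, the tree mechanism has error at most $(Ch)^{(3c+1)/2}/\kappa$. With probability at least $1-\gamma$, every box count of the pruned version is within $2\tau$ of the truth, in which case its error is at most $(Ch)^{2c+1}/\kappa$. The pruned version can be sampled in expected time $nH\cdot\mathrm{poly}(c,h,\log n)$.*

*Proof.* A Laplace variable $X$ of scale $b$ satisfies $\mathbb E e^{\theta X}\le e^{2\theta^2b^2}$ for $|\theta|b\le1/2$. Take $\theta b=\min\{1/2,\sqrt{L/H}\}$. By Markov's inequality, a sum of at most $H$ independent copies exceeds $3b\max\{2L,\sqrt{HL}\}$ in magnitude with probability at most $2e^{-L}$. Now set $L=\ln(2m^{2c}/\gamma)=O(ch)$ and take a union bound over rectangles. Since $ch\le H$, the error is $O(H^{3/2}\sqrt{ch}/\kappa)$.

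For the pruned version, all noise values have magnitude at most $\tau$ except with probability $\gamma$. Each box then has error at most $2\tau$, and each rectangle has error at most $2H\tau=O(H^2ch/\kappa)$.

To sample it, treat the at most $nH$ nonempty boxes directly. Each empty box survives independently with probability $e^{-\tau/b}/2$, so fewer than one survives in expectation. The survivors can be found by geometric skips and given noise conditioned to exceed $\tau$, as in sparse histogram algorithms [CPST12]. ∎

*Retrying at Almost No Cost.* The next lemma turns a moderate success probability into an exponential tail bound.

**Lemma 3.2.** *Let $M$ be $\varepsilon_0$-DP, and let $s(x,y)$ be a score with $|s(x,y)-s(x',y)|\le1$ for all $y$ and all adjacent $x,x'$. Suppose that $\Pr[s(x,M(x))>A]\le\delta$ for every $x$, where $0<\delta\le1/4$. For $\kappa>0$, draw $y\leftarrow M(x)$ repeatedly, accept each draw with probability*
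$$a(x,y)=\frac1{1+\delta\, e^{\kappa\max\{0,\,s(x,y)-A\}}},$$
*and output only the first accepted draw. This mechanism is $(1+4\delta)(\varepsilon_0+\kappa)$-DP and makes at most two draws in expectation. For every $\beta$, its output has score at most $A+\ln(2/\beta)/\kappa$ with probability at least $1-\beta$.*

*Proof.* Let $\rho_x$ be the probability that a draw is rejected. A draw with score at most $A$ is rejected with probability at most $\delta$. Hence $\rho_x\le2\delta\le1/2$, which bounds the expected number of draws. The output lies in a set $S$ with probability
$$\frac{\mathbb E_{y\leftarrow M(x)}[a(x,y)\mathbf 1_S(y)]}{1-\rho_x}.\tag2$$

*Privacy.* Put $\varepsilon_1=\varepsilon_0+\kappa$. Between adjacent databases, both $a$ and $1-a$ change by a factor of at most $e^\kappa$. So the numerator of (2) changes by a factor of at most $e^{\varepsilon_1}$, and so does $\rho_x$. In particular $\rho_{x'}\ge(1-\varepsilon_1)\rho_x$, and therefore
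$$\frac{1-\rho_{x'}}{1-\rho_x}\le1+\frac{\varepsilon_1\rho_x}{1-\rho_x}\le e^{4\delta\varepsilon_1}.$$
Thus (2) changes by a factor of at most $e^{(1+4\delta)\varepsilon_1}$.

*Accuracy.* For $t\geq 0$ and $S=\{y:s(x,y)>A+t\}$, the numerator of (2) is at most $\delta/(\delta e^{\kappa t})$. So (2) is at most $2e^{-\kappa t}$. ∎

### 3.2 Interval Queries

Take the one-dimensional tree mechanism with privacy parameter $\kappa/4$. Apply Lemma 3.2 with parameter $\kappa/4$, with $\delta=1/4$, and with the error as the score. We call the result the *block mechanism*. It is $\kappa$-DP. On at most $2^h$ positions, with probability at least $1-\gamma$, its error is
$$O\bigl((h^2+\log(1/\gamma))/\kappa\bigr).\tag3$$
Because $\log(1/\gamma)$ is additive, we can afford a union bound over many small blocks.

Let $\Lambda=\log(D/\beta)$ and $h_j=2^j\lceil\sqrt\Lambda\rceil$. Let $J\ge1$ be the first index with $2^{h_J}\ge D$. Run Partition with $\lambda=\mu=\varepsilon/4$. For each scale $j\in[1,J]$, split the sequence of cells into blocks of $2^{h_j}$ consecutive cells, the last possibly shorter. Run the block mechanism on each block with $\kappa_j=\varepsilon/(8j^2)$, treating cells as positions and padding to the next power of two.

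To answer $I$, let $K$ be the number of cells contained in $I$, and take the least $j$ with $K\le2^{h_j}$. These cells meet at most two blocks of scale $j$. Output the sum of those blocks' estimates for these cells.

**Theorem 3.3 (Theorem 1.5, Restated).** *This mechanism is $\varepsilon$-DP and runs in expected time $\mathrm{poly}(n,\Lambda)$. With probability at least $1-\beta$, it answers every interval $I$ with error $O((\Lambda+(\log k_I\log\log k_I)^2)/\varepsilon)$.*

*Proof.* Given the partition, a change of one item affects at most two blocks per scale. The total privacy parameter is therefore at most $\varepsilon/2+2\sum_j\kappa_j\le\varepsilon$. The expected time is polynomial in $n$, $\Lambda$ and the number of cells. By Theorem 2.1, that number has an exponential tail beyond $O(n)$.

There are at most $D^2$ blocks in all. By Theorem 2.1, (3) and a union bound, the following hold together with probability at least $1-\beta$:

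1. Every gap has weight $O(\Lambda/\varepsilon)$.
2. Every interval $I$ contains $K=O(\Lambda+k_I)$ cells.
3. Every block of scale $j$ has error $O(j^2(h_j^2+\Lambda)/\varepsilon)=O(j^2h_j^2/\varepsilon)$.

The part of $I$ that we ignore lies in at most two gaps, and contributes $O(\Lambda/\varepsilon)$. If $j=1$, the blocks also contribute $O(\Lambda/\varepsilon)$. Otherwise, minimality of $j$ gives $h_j<2\log K$. Since $j\le\log h_j$, the blocks then contribute $O((\log K\log\log K)^2/\varepsilon)$. By the second item, this is $O((\Lambda+(\log k_I\log\log k_I)^2)/\varepsilon)$. ∎

### 3.3 Rectangle Queries

Let $m=2^h$ be the least power of two that is at least $CN^2$. Set
$$\lambda=\frac{\varepsilon}{(1+\eta)c},\qquad\kappa=\frac{\eta\varepsilon}8,\qquad\mu=\frac\kappa c,$$
and let $(2m)^{-2c}\le\delta\le\eta/32$. Let $\mathcal A$ be any $\kappa$-DP mechanism for rectangles in $[1,m]^c$ whose error exceeds $E$ with probability at most $\delta/2$ on every database.

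*One Trial.* Run Partition$(D,\lambda,\mu)$ on the projection of $x$ to each axis. If an axis has more than $m$ cells, merge the excess into the $m$-th cell. Replace each item by its vector of cell indices, and run $\mathcal A$ to obtain a synopsis $z$.

For a rectangle $R$, let $R^-$ be the union of the products of cells that are contained in $R$. Let $R^+$ be the union of those that meet $R$. Each is either empty or corresponds to a rectangle of the small grid. The trial's synopsis $y$ consists of the partitions and $z$, and it answers
$$y(R)=\tfrac12\bigl(z(R^-)+z(R^+)\bigr),\qquad\text{where } z(\emptyset)=0.$$

*The Full Mechanism.* Apply Lemma 3.2 to the trial, with parameters $\kappa$ and $\delta$, with the score
$$s(x,y)=\max_R\ \max\{x(R^+)-y(R),\ y(R)-x(R^-)\},$$
and with $A=cG+E$, where $G=\ln(2eD)/\lambda+\ln(2cm/\delta)/\mu$. For fixed $y$, the score changes by at most $1$ between adjacent databases. It is an upper bound on the error, because $R^-\subseteq R\subseteq R^+$.

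**Proposition 3.4.** *The full mechanism is $\varepsilon$-DP. For every $\beta$, with probability at least $1-\beta$ its error is at most*
$$(1+\eta)\frac{c^2\ln D}\varepsilon+E+O\left(\frac{c^2\log(m/\delta)+\log(1/\beta)}{\eta\varepsilon}\right).$$

*Proof.* We first check the hypothesis of Lemma 3.2. Apply Theorem 2.1 to each axis with $\gamma=\delta/(2c)$. Then $r=O(N\log m)$, so $2r\le m$ by the choice of $m$. Except with probability $\delta$, no cells are merged, every gap has weight at most $G$, and $z$ has error at most $E$.

Assume this event. An item of $R^+\setminus R^-$ has a coordinate whose cell meets the corresponding side of $R$ without being contained in it. Such a cell is a gap, and there are at most two of them per axis. Hence $x(R^+)-x(R^-)\le2cG$. Since $y(R)$ is within $E$ of the average of $x(R^-)$ and $x(R^+)$, we get $s(x,y)\le A$.

*Privacy.* By composition, one trial is $(c\lambda+2\kappa)$-DP. Since $\eta\le1$, we have $c\lambda+4\kappa\le\varepsilon$. We also have $4\delta\varepsilon\le\kappa$. By Lemma 3.2, the privacy parameter is at most
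$$(1+4\delta)(c\lambda+3\kappa)\le c\lambda+4\kappa\le\varepsilon.$$

*Accuracy.* Lemma 3.2 bounds the error by $cG+E+\ln(2/\beta)/\kappa$. Substituting $\lambda$, $\mu$ and $\kappa$ gives the claim. ∎

*Proof (of Theorem 1.2, Part 1).* Take $\delta=(2m)^{-2c}$, and let $\mathcal A$ be either mechanism of Lemma 3.1 with $\gamma=\delta/2$. We have $h=O(\log N)$ and $c^2\log(m/\delta)=O(c^3h)$, so Proposition 3.4 gives both error bounds.

It remains to bound the time needed to evaluate the score. The pair $(R^-,R^+)$ depends only on which cell contains each endpoint of $R$, and on whether that endpoint is the corresponding end of its cell. So it suffices to examine $(2m)^{2c}$ rectangles. Each takes time $T=n\cdot\mathrm{poly}(\log^cN,\log D,\log n)$. This proves the time bound for the unpruned tree.

With the pruned tree, a trial takes expected time $T$, and we can usually avoid the enumeration. We check that no cells were merged, that every gap has weight at most $G$, and that every nonempty or surviving box has error at most $2\tau$. These checks take expected time $T$. If they pass, then $s(x,y)\le A$, so the acceptance probability is exactly $1/(1+\delta)$.

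We compute the score only when a check fails, which has probability at most $\delta$. This adds at most $\delta(2m)^{2c}T=T$ to the expected time, and it does not change the output distribution. The trials are independent and their expected number is at most two, so the expected total time is $O(T)$. ∎

## 4 Lower Bounds for Rectangle Queries

In this section, $M$ is an $\varepsilon$-DP mechanism that has error at most $\alpha$ with probability at least $1/2$ on every database. We use privacy only through the following consequence: deleting $w$ items changes the probability of any event by a factor of at most $e^{\varepsilon w}$.

### 4.1 The Sharp Constant

Assume the hypotheses of Theorem 1.2, Part 2. Put $q=\lceil10/\eta\rceil$, $\ell=2cq+2$ and $B=\lfloor D/\ell\rfloor$. For $i\in[1,\ell]$, define the *window* $W_i=[(i-1)B+1,\,iB]$.

*Groups and Atoms.* A *site* is a vector $p\in[1,\ell]^c$. A *type* is a vector $t$ of $c$ positive integers with sum $cq$. There are at most $(eq)^c$ types. For every site $p$ and type $t$ we create a *group* of $q^2$ points in $W_{p_1}\times\dots\times W_{p_c}$. Let $\Gamma\le(eq\ell)^c$ be the number of groups.

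The coordinates of a group's points are chosen as follows. For each axis $a$, fix $\lfloor q^2/t_a\rfloor$ disjoint subsets of the group, each of size $t_a$. These are the group's *atoms on axis $a$*. Each such atom $\sigma$ gets an independent uniform value $v_\sigma\in W_{p_a}$, which is the $a$-th coordinate of all its points. A point in no atom on axis $a$ gets the first element of $W_{p_a}$ as its $a$-th coordinate.

By the Cauchy–Schwarz inequality, the number of atoms of a group, over all axes, is at least
$$q^2\sum_a\frac1{t_a}-c\ \ge\ q^2\cdot\frac{c^2}{cq}-c\ =\ c(q-1).\tag4$$

*Frames.* Let $e_a$ be the $a$-th unit vector. A *frame* consists of a *center* $o\in[2,\ell-1]^c$ and, for each axis $a$ and each sign, at most one atom on axis $a$ from a group at site $o\pm e_a$. Its *size* is the total number of points in its atoms. The atoms of a frame lie at distinct sites, so they are disjoint.

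Each frame determines a rectangle. The upper endpoint on axis $a$ is the value of the atom at $o+e_a$, or $D$ if there is none. The lower endpoint is the value of the atom at $o-e_a$, or $1$ if there is none.

This rectangle contains $W_{o_1}\times\dots\times W_{o_c}$. An atom of the frame at $o\pm e_a$ has its $a$-th coordinate at an endpoint, and its points have their $b$-th coordinates in $W_{o_b}$ for all $b\ne a$. Thus *the rectangle contains every atom of the frame, each lying on its own face*.

*The Database.* The number of frames is $F\le\ell^c(1+q^2(eq)^c)^{2c}$. Set
$$K=q^2\Gamma F,\qquad u=\left\lfloor\frac{c(q-2)\ln(B/K)}{q^2\varepsilon}\right\rfloor.$$
We have $\ln(2\ell K)=O(c^2\ln(2c/\eta))$. The hypothesis on $D$ therefore gives
$$B/K\ge D^{1-\eta/4}>2\Gamma,\qquad u\ge1,\qquad cq\le\frac\eta4\cdot\frac{c^2\ln D}\varepsilon.\tag5$$
The random database $x$ contains $u$ copies of every point of every group. Its size is $n_0=q^2u\Gamma\le cq\,\Gamma\ln D/\varepsilon$, which is at most $n$ by the hypothesis on $n$.

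*Hidden Atoms.* Given $y\leftarrow M(x)$, let $f(R)$ be $\min_{R'\supseteq R}y(R')$, clipped to lie between $0$ and $n_0$. The function $f$ is monotone under inclusion. If $y$ has error at most $\alpha$, then so does $f$.

Fix an order $\sigma_1,\dots,\sigma_k$ on the atoms of each frame. Let $R_0$ be the frame's rectangle, and obtain $R_j$ from $R_{j-1}$ by moving the face of $\sigma_j$ inward by one position. All these rectangles are nonempty. The *jump* of $\sigma_j$ in this frame is $f(R_{j-1})-f(R_j)$.

Now hold $f$ and all other atoms' values fixed, and let the value of $\sigma_j$ range over its window. The resulting jumps are nonnegative, and they telescope to a sum of at most $n_0$. So at most $n_0/u=q^2\Gamma$ values give a jump of $u$ or more.

For an atom $\sigma$, let $L_\sigma$ be the set of these values, taken over all frames containing $\sigma$. Then $|L_\sigma|\le K$, and *$L_\sigma$ is determined by $y$ and the values of atoms at other sites*. Call $\sigma$ *hidden* if $v_\sigma\notin L_\sigma$. A hidden atom has jump less than $u$ in every frame that contains it.

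**Claim 4.1.** *With probability greater than $1/2$, every group has a hidden atom.*

*Proof.* Fix a group, and condition on the values in all other groups. Let $x^0$ be $x$ with this group's $q^2u$ items deleted. If $y$ were drawn from $M(x^0)$, the lists $L_\sigma$ of the group's atoms would be independent of their values. By (4), all these values would lie in their lists with probability at most $(K/B)^{c(q-1)}$.

Apply privacy for each choice of the values, and average over the choices. For $y\leftarrow M(x)$, the probability that the group has no hidden atom is at most
$$e^{\varepsilon q^2u}(K/B)^{c(q-1)}\le(K/B)^c<\frac1{2\Gamma}.$$
A union bound over the groups completes the proof. ∎

**Claim 4.2.** *If every group has a hidden atom, then some frame of size at least $2c(q-2)$ has only hidden atoms.*

*Proof.* Let $b_a(p)$ be the largest size of a hidden atom on axis $a$ at site $p$, or $0$ if there is none. We claim that $\sum_ab_a(p)>c(q-1)$ for every $p$. Otherwise $\sum_a(b_a(p)+1)\le cq$, so some type $t$ has $t_a>b_a(p)$ for all $a$. The group of this type at $p$ would then have no hidden atom.

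For each center $o$, form a frame by taking a largest hidden atom on axis $a$ at each site $o\pm e_a$, whenever one exists. Its size is $\sum_a\bigl(b_a(o+e_a)+b_a(o-e_a)\bigr)$. When we sum over centers, each term $b_a(p)$ with $p\in[3,\ell-2]^c$ appears twice. So the average size is at least
$$2c(q-1)\left(\frac{\ell-4}{\ell-2}\right)^c\ge2c(q-1)\left(1-\frac1q\right)\ge2c(q-2).\qquad∎$$

**Theorem 4.3 (Theorem 1.2, Part 2, Restated).** *Under the hypotheses of Theorem 1.2, Part 2, we have $\alpha\ge(1-\eta)c^2\ln D/\varepsilon$.*

*Proof.* By Claim 4.1, there is an outcome in which $y$ has error at most $\alpha$ and every group has a hidden atom. Take the frame of Claim 4.2, with rectangles $R_0,\dots,R_k$, where $k\le2c$. All its atoms lie in $R_0\setminus R_k$, and each of its jumps is less than $u$. Therefore
$$2c(q-2)u\ \le\ x(R_0)-x(R_k)\ \le\ f(R_0)-f(R_k)+2\alpha\ \le\ 2cu+2\alpha.$$
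So $\alpha\ge c(q-3)u$. Since $(q-2)(q-3)/q^2\ge1-5/q\ge1-\eta/2$, the bounds (5) give
$$\alpha\ge\left(1-\frac\eta2\right)\left(1-\frac\eta4\right)\frac{c^2\ln D}\varepsilon-cq\ge(1-\eta)\frac{c^2\ln D}\varepsilon.\qquad∎$$

### 4.2 Small Domains and Small Databases

The construction above uses exponentially many sites. We now use only $c^{1+o(1)}$, by taking translates of lattice points on a sphere. This device comes from the constructions of Behrend [Beh46] and of Ruzsa and Szemerédi [RS78].

We also use the standard packing bound [HT10]. Suppose that $\mathcal X$ is a family of databases of size at most $n'$, any two of which differ by more than $2\alpha$ on some rectangle. The sets of synopses accurate for the members of $\mathcal X$ are disjoint, and each has probability at least $e^{-\varepsilon n'}/2$ under $M(\emptyset)$. Hence
$$|\mathcal X|\le2e^{\varepsilon n'}.\tag6$$

*The Sites.* Let $k=3+\lfloor\sqrt{\ln c}\rfloor$ and $s=\lceil(kc)^{1/(k-2)}\rceil$. The $s^k$ vectors of $[0,s-1]^k$ have at most $ks^2$ different Euclidean lengths. So there are distinct vectors $z_1,\dots,z_c$ of the same length. They satisfy $\langle z_a,z_b\rangle<\langle z_a,z_a\rangle$ for $b\ne a$.

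The sites are now the elements of $[0,(k+1)s-1]^k$. Their number $S$ satisfies
$$c\le S\le(2k+2)^k(kc)^{k/(k-2)}=c^{1+o(1)}.$$
The centers are the elements of $[0,ks-1]^k$, and there are at least $S/e$ of them. For each center $o$ and axis $a$, the vector $o+z_a$ is a site.

Let $B=\lfloor D/S\rfloor$. On each axis $a$, assign disjoint windows of $B$ consecutive integers to the sites $p$, in nondecreasing order of $\langle z_a,p\rangle$. For every center $o$ and every $b\ne a$,
$$\text{on axis $a$, the window of $o+z_b$ lies below the window of $o+z_a$.}\tag7$$

**Theorem 4.4 (Theorem 1.4, Restated).** *If $D\ge Cc^2$, then $\alpha=\Omega(\min\{cn/S,\ c^2\ln D/\varepsilon\})$.*

*Proof.* If $n<S$, apply (6) to the $D^c$ databases that consist of $\min\{n,c\}$ copies of one point. Since $D^c>2e^{\varepsilon c}$, we get $\alpha\ge\min\{n,c\}/2\ge cn/(2S)$.

Now let $n\ge S$. Since $S=O(c^{3/2})$, a large $C$ ensures that $B\ge D^{1/4}\ge e^{16}$. Put
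$$w=\min\left\{\lfloor n/S\rfloor,\ \lfloor c\ln B/(16\varepsilon)\rfloor\right\}\ge1.$$
Consider words $v$ over the alphabet $[1,B]$, indexed by pairs $(o,a)$ of a center and an axis. They have length $L\ge cS/e$.

A word $v$ defines a database $x_v$ with one point per site, repeated $w$ times. Each coordinate of this point lies in the site's window on that axis. The $a$-th coordinate of the point of site $o+z_a$ is the $v_{o,a}$-th element of its window. Every coordinate not assigned by this rule is the first element of its window.

At most $2^LB^{L/2}$ words lie within Hamming distance $L/2$ of a given word. So a greedy choice gives at least $(B/4)^{L/2}\ge B^{L/4}$ words with pairwise distance at least $L/2$.

Let $v,v'$ be two of these words. For some center $o$, they differ in at least $c/2$ of the positions $(o,a)$. After exchanging them if necessary, the set $X=\{a:v_{o,a}<v'_{o,a}\}$ has size at least $c/4$.

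Define a rectangle $R$ as follows. For $a\in X$, its side on axis $a$ runs from $1$ to the $a$-th coordinate of the point of site $o+z_a$ in $x_v$. Its other sides are $[1,D]$. By (7), the points of the sites $o+z_a$ with $a\in X$ all lie in $R$ in the database $x_v$. In $x_{v'}$, none of them does. Every other site contributes equally to $x_v(R)$ and $x_{v'}(R)$, because each of its windows is contained in, or disjoint from, the corresponding side of $R$. Hence
$$x_v(R)-x_{v'}(R)\ge cw/4.$$

If $\alpha<cw/8$, then (6) gives $B^{cS/(4e)}\le2e^{\varepsilon Sw}\le2B^{cS/16}$. This is false, since $S\ge64$ and $B\ge e^{16}$. So $\alpha\ge cw/8$, which proves the theorem. ∎

*Remark 4.5 (Other Conventions).* Both proofs compare databases only by deleting items, so they apply when adjacency means adding or deleting an item. They also apply when databases have exactly $n$ rows and adjacency means replacing a row. In that case, pad the hard databases with copies of a fixed point, subtract the known contribution of the padding, and move items to that point in place of deleting them.

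If items must be distinct, map the $j$-th copy of a point $p$ to $(n(p_a-1)+j)_{a\in[1,c]}$. This map preserves adjacency, and rectangle counts of the original database are rectangle counts of its image. Both lower bounds then hold with $\lfloor D/n\rfloor$ in place of $D$.
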